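# The Exact Lead Time of Change Sign Detection and a log log N Law for Early Warning of Epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long before a change its sign can be detected in a data stream. Suppose that $N$ data arrive per unit time, and that their parameter follows an unknown path whose $k$th derivative is bounded by $M_k$. For every log-convex sequence $(M_k)$ we show that the best possible lead time of a warning is, up to a lower-order term,
$$\frac2\pi\int_0^\infty \min\Big\{Q(r),\ \tfrac12\log N\Big\}\frac{dr}{r^2},\qquad Q(r)=\sup_{k\ge0}\log\frac{r^k}{M_k}.$$
A minimum description length (MDL) test attains this lead time, and no test exceeds it. We also determine how much lead time a finite number of differentials can supply. We then apply the theory to epidemics, with no smoothness assumption. Consider any Markov epidemic among $N$ individuals, on any network and with any hidden states, in which each individual takes part in single or pairwise events at rate at most $\lambda$. A single algorithm, which sees only the recent case curve, forecasts that curve for a time $\lambda^{-1}(\log\log N-O(1))$. This horizon is optimal up to the additive constant. Even for the susceptible–infected model, under small reporting errors, it cannot be more than doubled asymptotically.

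## 1 Introduction

### 1.1 Motivation

Classical change detection asks how soon *after* a change an alarm can be raised. Yamanishi, Xu, Yuki, Fukushima and Lin [1] asked for more: an alarm *before* the change. Their idea is that the velocity and acceleration of a distribution are signs of what it will do next. They proposed the differential MDL change statistics (D-MDL) to estimate these quantities. On COVID-19 data, their sign alarms preceded about 64% of their change alarms, by six days on average.

This raises the question of how early a reliable warning can be. The error bounds in [1] concern change points inside the observed window, so they do not answer it. Nor is it clear how many differentials should be used, or whether an epidemic must give any sign when its mechanism is hidden.

This paper answers these questions. The key observation is that the lead time is the delay of a causal filter determined by the smoothness of the change and the noise level. This delay can be computed exactly.

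### 1.2 Significance of This Paper

The contributions are the following.

(1) *An exact law for the lead time.* We give matching upper and lower bounds, uniformly over all log-convex derivative bounds (Theorem 2.1). The lead time tends to infinity with $N$ if and only if $\sum_k M_{k-1}/M_k=\infty$. An MDL test attains it and adapts over nested smoothness classes.

(2) *The value of differentials.* Up to a lower-order term, the current values of the derivatives of orders below $n$ supply a lead time between $2/\pi$ and $1$ times $\sum_{k\le n}M_{k-1}/M_k$ (Theorem 2.2). A fixed number of differentials therefore gives a bounded lead time, even without noise.

(3) *A universal law for epidemics.* The minimax horizon for forecasting a case curve is $\lambda^{-1}(\log\log N+O(1))$ over all networks and all pairwise Markov mechanisms (Theorem 4.1). In this class every outbreak gives a sign, and a small linear program finds it.

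### 1.3 Related Work

Optimal detection delays are known for abrupt changes [2] and for parametric gradual changes [3]. There the question is whether a change has started. Here it is whether a fluctuating path will be above a given level at a future time.

The noiseless version of our dichotomy is the Denjoy–Carleman theorem [4]. Bang [5] and Nazarov, Sodin and Volberg [6] gave quantitative versions on an interval, in which a small function needs at least $1/e$ times a partial sum of $\sum M_{k-1}/M_k$ to become large. The closest analytic work is Hirschman's [7], whose uniqueness theorems involve the integral $\frac2\pi\int Q(r)r^{-2}dr$. It is remarked in [6] that his method probably improves Bang's constant under extra regularity of $(M_k)$. Carleman's Poisson integral argument, which we also use, gives bounds near a zero of high order in [8, 9]. What we add is a two-sided estimate at a prescribed noise level, with the sharp constant, an explicit remainder and no regularity beyond log-convexity.

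Stable extrapolation has been studied for analytic and entire functions [10, 11, 12]. Our filter is the spectral factor of Wiener's prediction theory [13], and our analysis of two-part codes follows Barron and Cover [14].

Limits to epidemic forecasting have been studied within specific low-dimensional models [15, 16, 17]. We do not know of an earlier horizon that holds over all networks and hidden mechanisms. Our proof uses a version of Wild's expansion in kinetic theory [18]. The resulting extrapolation is akin to that for unseen species [19]. One lower bound uses the moment matching method [20].

## 2 Proposed Methods

### 2.1 Definitions of Signs and their Lead Time

Let $x_i\sim p(\cdot\,;\theta(i/N))$, $i\in\mathbb Z$, be independent, where $N\ge1$ and $\theta:\mathbb R\to[-1,1]$ is unknown. We assume that for some $c_1,c_2>0$ and $\kappa>1$,
$$-\log\int\sqrt{p_\theta p_{\theta'}}\ \ge c_1(\theta-\theta')^2,\qquad D_\kappa(p_\theta\|p_{\theta'})\le c_2(\theta-\theta')^2. \tag{1}$$
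Here $D_\kappa(p\|p')=(\kappa-1)^{-1}\log\int p^\kappa p'^{1-\kappa}$ is the Rényi divergence. Condition (1) holds for every nondegenerate one-parameter exponential family whose natural parameter is a bi-Lipschitz function of $\theta$ with values in the interior of its domain. Gaussian means, Gaussian variances and Poisson rates are examples.

Let $1=m_1\le m_2\le\dots\le\infty$, $M_0=1$ and $M_k=m_1\cdots m_k$. The choice $m_1=1$ fixes the unit of time. Let $\mathcal F(m)$ be the class of real functions $f$ on $\mathbb R$ such that $|f|\le1$ and $f^{(k-1)}$ is $M_k$-Lipschitz whenever $M_k<\infty$.

Fix levels $-1<a<b<1$. A *sign with lead time $h$* is an alarm raised at time $t$, from the data up to $t$, in the testing problem
$$H_0:\ \theta(t+h)\le a,\qquad H_1:\ \theta(t+h)\ge b .$$
As in [1], EP1 denotes the probability of a false alarm and EP2 that of a miss. We require both to be at most $\delta\in(0,1/8]$. The data enter the answer through
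$$L=\frac12\log\frac{N}{\log(1/\delta)},$$
which we assume positive.

Define
$$Q(r)=\sum_{k\ge1}\log^+\frac r{m_k}=\sup_{k\ge0}\log\frac{r^k}{M_k},\qquad R=\sup\{r:Q(r)\le L\},$$
$$H(L)=\frac2\pi\int_1^\infty\frac{\min\{Q(r),L\}}{r^2}dr,\qquad S(L)=1+2\int_1^\infty\frac{\min\{Q(r),L\}}{r^3}dr .$$
The remainder in our results is $\Delta(L)=\big(S\log^2(eS)\big)^{1/3}$. Termwise integration and elementary bounds give
$$\lim_{L\to\infty}H(L)=\frac2\pi\sum_k\frac1{m_k},\qquad S\le1+\min\Big\{L,\ \pi H,\ \tfrac12\sum_km_k^{-2}\Big\}. \tag{2}$$
Hence $\Delta=o(H)$ as $H\to\infty$, and $\Delta=O(1)$ whenever $\sum m_k^{-2}<\infty$.

### 2.2 Extrapolated MDL Change Statistics

Suppose that we are given sequences $m^{(1)},\dots,m^{(J)}$ with $m^{(j)}_k$ nondecreasing in $j$, so that their classes are nested. A known class is the case $J=1$. Write $R_j$ for the value of $R$ for $m^{(j)}$, and put
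$$W=25(1+L)^3,\qquad B=(1+L)^5\log(1/\delta).$$

Let $\mathcal C_j$ be a maximal subset of $\mathcal F(m^{(j)})$ whose members are more than $e^{-L}$ apart in the supremum norm on $[-W,0]$. Give each $c\in\mathcal C_j$ the codelength $\ell(c)=AjR_jB$, where $A$ is a large constant depending only on $c_2$ and $\kappa$. The two-part codelength of the current window is
$$\mathrm{CL}(c)=-\sum_{t-W\le i/N\le t}\log p\big(x_i;c(i/N-t)\big)+\ell(c).$$

The *extrapolated MDL change statistic* compares the best code that predicts no event with the best code that predicts one:
$$\Psi_t^{[h]}=\min_{c:\ c(h)\le(a+b)/2}\mathrm{CL}(c)\ -\min_{c:\ c(h)>(a+b)/2}\mathrm{CL}(c).$$
Here $c$ ranges over the disjoint union of the $\mathcal C_j$. The *MDL test* raises an alarm if $\Psi_t^{[h]}>0$.

### 2.3 Hypothesis Testing for Change Sign Detection

#### 2.3.1 The MDL test

**Theorem 2.1.** *There is a constant $C$, depending only on $a,b,c_1,c_2,\kappa$, such that the following hold for all $N,\delta,t$ and all sequences.*

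*(i) Compute $H$ and $\Delta$ from $m^{(j)}$. If*
$$0\le h\le H(L)-C\big(\Delta(L)+\log j\big),$$
*then the MDL test has $EP1\le\delta$ and $EP2\le\delta$ for every $\theta\in\mathcal F(m^{(j)})$.*

*(ii) Compute $H$ and $\Delta$ from $m$, and let*
$$h\ge H(L)+C\Delta(L).$$
*Every test that uses the data up to time $t$ and has $EP1\le\delta$ for the constant path $\theta\equiv a$ has $EP2\ge1/2$ for some $\theta\in\mathcal F(m)$ with $\theta(t+h)\ge b$.*

(See Section S3 of the supplementary material for the proof.)

Thus the optimal lead time is $H(L)+O(\Delta(L))$. Its main term depends neither on the family $p$ nor on the levels $a,b$.

The null hypothesis in (i) contains fluctuating paths, whereas (ii) uses only a constant one. So, to first order, an event can be predicted as soon as a departure from a constant baseline can be guaranteed to be visible at all.

#### 2.3.2 Tests based on finitely many differentials

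Now suppose that $\theta(t),\theta'(t),\dots,\theta^{(n-1)}(t)$ are given exactly, and nothing else. We call a function of these values an *$n$-term rule*. In the limit of a small time step, the $\alpha$th change degree of [1] is a function of the derivatives of $\theta$ up to order $\alpha+1$. The current values of the three quantities that D-MDL is designed to estimate therefore fall under $n=4$.

Assume $m_n<\infty$, and put
$$\Sigma_n=\sum_{k\le n}\frac1{m_k},\qquad S_n=1+\sum_{k\le n}\frac1{m_k^2},\qquad\Delta_n=\big(S_n\log^2(eS_n)\big)^{1/3}.$$

**Theorem 2.2.** *There is a constant $C$, depending only on $a,b$, such that an $n$-term rule without errors on $\mathcal F(m)$ exists if*
$$0\le h\le\frac2\pi\Sigma_n-C\Delta_n,$$
*and does not exist if*
$$h\ge\frac2\pi\Sigma_n+\Big(1-\frac2\pi\Big)\frac n{m_n}+C\Delta_n .$$

(See Section S4 for the proof.)

Since $n/m_n\le\Sigma_n$, each new differential is worth about $1/m_n$ units of time. This supports the proposal of [1] that differentials are signs. It also shows that their number must grow with $N$ whenever the optimal lead time does.

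### 2.4 Sequential Change Sign Detection

To monitor a stream at $T$ time points, we slide the window and run the MDL test with $\delta/T$ in place of $\delta$. By the union bound, all decisions are correct with probability at least $1-\delta$. This changes $L$ by only $O(\log\log T)$.

## 3 Result I: Lead Times for Standard Classes of Changes

For $m_k=k^s$ with $s>0$, Stirling's formula gives $Q(r)=s\,r^{1/s}+O(\log(er))$ for $r\ge1$. For $m_k=1$ we have $Q=\infty$ on $(1,\infty)$. Theorem 2.1 then gives Table 1.

**Table 1: Optimal lead times as $N\to\infty$, for $\delta$ fixed or a fixed negative power of $N$.**

| $m_k$ | Type of path | Optimal lead time |
|---|---|---|
| $1$ | band-limited | $(1+o(1))\,\frac1\pi\log N$ |
| $k^s$, $0<s<1$ | entire | $(1+o(1))\,\frac{2s^s}{\pi(1-s)}\big(\frac12\log N\big)^{1-s}$ |
| $k$ | analytic in a strip | $\frac2\pi\log\log N+O(1)$ |
| $\sum1/m_k<\infty$ | Gevrey, or finitely smooth | $O(1)$ |

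For $m_k=k$, Theorem 2.2 gives the lead time $\frac2\pi\log n+O(1)$. Matching the MDL test within a constant thus takes on the order of $\log N$ exact differentials.

## 4 Result II: Applications to Outbreak Analysis on Networks

A real case curve is random, and its smoothness is not given to us. We consider two questions.

1. Must an outbreak give a sign when the network and the mechanism are unknown?
2. If so, how early?

### 4.1 Data Modeling

From now on $N$ is the number of individuals. Each individual has a state in a finite set of arbitrary size. For each set $e$ of one or two individuals, events occur at a constant rate $\lambda_e$. At such an event, the states of the members of $e$ are updated by an arbitrary Markov kernel, which depends on $e$ and acts on those states only. The only quantitative assumption is
$$\sum_{e\ni i}\lambda_e\le\lambda\quad\text{for every individual }i .$$
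We call this a *$\lambda$-system*. It starts at time $0$ from any initial law. Its *case curve* is
$$X(t)=\frac1N\sum_{i=1}^Ny_i(\text{state of }i\text{ at time }t),$$
where the $y_i$ are arbitrary functions with values in $[0,1]$.

For example, an SIR epidemic with transmission rate $\beta$ per edge, recovery rate $\gamma$ and maximum degree $d$ is a $(\beta d+\gamma)$-system. Latent stages, asymptomatic carriers, multiple strains and under-reporting can be included in the states. The curve may be the prevalence or the cumulative number of reported cases.

Fix $\rho\in(0,1/4)$. The forecaster sees a *report* $Y$, which may be any function with $|Y-X|\le N^{-\rho}$.

### 4.2 Forecasting Algorithm

For a sequence $\gamma=(\gamma_n)_{n\ge0}$ in $[0,1]$, define
$$f_\gamma(s)=\sum_{n\ge0}\gamma_n\,e^{-s}(1-e^{-s})^n. \tag{3}$$

> **Algorithm 1.** Given $N$, $\lambda$, a time $t\ge1/\lambda$ and a lead time $h$:
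>
> 1. Take $\lceil N^{1/4}\rceil+1$ equally spaced points $s$ in $[0,1]$, including both ends.
> 2. Among the sequences in $[0,1]$ with $\gamma_n=0$ for $n>\lceil\log N\rceil$, find $\hat\gamma$ minimizing $\max_s|Y(t-(1-s)/\lambda)-f_\gamma(s)|$.
> 3. Output $\hat X=f_{\hat\gamma}(1+\lambda h)$.

Step 2 is a linear program with $O(\log N)$ variables.

### 4.3 The log log N Law

**Theorem 4.1.** *For every $\eta\in(0,1/4)$ and $\rho\in(0,1/4)$ there is a constant $C$ such that the following hold for all large $N$.*

*(a) Let $t\ge1/\lambda$ and $0\le\lambda h\le\log\log N-C$. For every $\lambda$-system, every initial law and every report, Algorithm 1 satisfies*
$$P\big(|\hat X-X(t+h)|>\eta\big)\le\exp(-N^{1/3}).$$

*(b) Let $0\le\lambda t\le\frac12\log N$ and $\lambda h\ge\log\log N+C$. There is a $\lambda$-system with two initial laws such that $X\equiv0$ under the first, while under the second*
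$$P\big(X=0\text{ on }[0,t]\ \text{ and }\ X(t+h)\ge1-\eta\big)\ge1-\eta .$$

*(c) Let $0\le\lambda t\le\sqrt{\log N}$ and $\lambda h=2\log\log N+C$. There are a susceptible–infected $\lambda$-system, two initial configurations and a deterministic function $Y$ with the following property. From either configuration, with probability at least $1-\eta$, the function $Y$ is a report of the prevalence $X$ on $[0,t]$, and $X(t+h)\ge1-\eta$ for the first configuration while $X(t+h)\le\eta$ for the second.*

(See Section S5 for the proof.)

Parts (a) and (b) show that the minimax horizon is
$$\lambda^{-1}\big(\log\log N+O(1)\big).$$
Within this horizon, an alarm raised when $\hat X$ exceeds a threshold predicts whether the curve will exceed it, up to the margin $\eta$. The guarantee does not depend on the number of hidden states.

Beyond this horizon, prediction fails even if the rules of the system are known and the curve is observed exactly. Part (c) shows that the same order of magnitude already applies to the simplest epidemic.

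The theorem also quantifies the contrast drawn in [1] between data analysis and simulation. If the rules and the whole current configuration are known, the variance bound (8) below permits forecasts for a time of order $\lambda^{-1}\log N$. Seeing only the case curve reduces this to $\lambda^{-1}\log\log N$.

## 5 Conclusion

We have determined the optimal lead time of change sign detection for every log-convex smoothness class, and shown that an MDL test attains it. We have also determined the horizon of model-free outbreak forecasting up to an additive constant.

Some limitations remain. The constants have not been optimized. For real populations $\log\log N$ is about three, so the additive constant matters in practice. The MDL test of Section 2, unlike Algorithm 1, is not computationally efficient. Theorem 4.1 assumes constant rates, so it does not cover interventions made during the fitting window or the forecast. For the susceptible–infected model, the exact coefficient of $\log\log N$ lies between $1$ and $2$ and is left open.

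---

# Supplementary Material

Constants denoted by $C$ may change from line to line. We write $\hat u(\omega)=\int u(t)e^{-i\omega t}dt$.

## S1 A Causal Filter

Fix $m$ and $L>0$. Let $\mu$ be the measure on $[1,R]$ of total mass $L$ with $\mu[0,r]=Q(r)$ for $r<R$. Any remaining mass is an atom at $R$. Then $\mu[0,r]=\min\{Q(r),L\}$ for $r\ne R$, and Fubini's theorem gives
$$H=\frac2\pi\int\frac{d\mu}r,\qquad S=1+\int\frac{d\mu}{r^2},\qquad L\le SR^2. \tag{4}$$

For a finite measure $\nu$ on $[1,\infty)$, define
$$G_\nu(s)=\exp\Big(-\frac2\pi\int\arctan\frac sr\,d\nu(r)\Big)\quad(\operatorname{Re}s>0),\qquad H_\nu=\frac2\pi\int\frac{d\nu}r .$$

**Lemma S1.** *Let $S\ge1+\int r^{-2}d\nu$. Then $G_\nu$ and $1/G_\nu$ are bounded and analytic, $|G_\nu|\le1$, and $G_\nu(\bar s)=\overline{G_\nu(s)}$. Moreover:*

*(a) $|G_\nu(i\omega)|=e^{-\nu[0,|\omega|]}$ for almost every $\omega$;*

*(b) $|G_\nu(i\omega)e^{iH_\nu\omega}-1|\le\min\{2,16S|\omega|^3\}$ for almost every $\omega$;*

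*(c) $|G_\nu(y+i\omega)|\le\exp(-H_\nu y+Sy^3)$ for $y>0$.*

*Proof.* The function $\frac2\pi\operatorname{Re}\arctan((y+i\omega)/r)$ is the Poisson integral of the indicator of $\{|\xi|>r\}$. This gives the first assertions and (a).

This Poisson integral is smallest at $\omega=0$, and $\arctan x\ge x-x^3/3$ for $x\ge0$. This gives (c).

For $|\omega|\le1/2$ we have $\arctan(i\omega/r)=i\operatorname{artanh}(\omega/r)$ and $|\operatorname{artanh}(\omega/r)-\omega/r|\le|\omega|^3/r^3$. This gives (b) in that range. For $|\omega|>1/2$, (b) follows from $|G_\nu|\le1$. ∎

## S2 How Fast a Small Function Can Grow

**Lemma S2.** *For $\eta\in(0,1)$ there is $C_\eta$ such that the following holds for all $m$ and $L>0$. If $f\in\mathcal F(m)$ and $\int_{-W}^0|f|\le e^{-L}$, where $W=25(1+L)^3$, then*
$$|f(h)|\le\eta\quad\text{for }0\le h\le H(L)-C_\eta\Delta(L).$$

*Proof.* Suppose that $f(h)>\eta$ for some $h\ge0$, changing the sign of $f$ if necessary. We bound $h$ from below.

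*Step 1: localization.* Let
$$\chi_0(x)=\prod_{j\ge1}\frac{\sin(x/2j^2)}{x/2j^2}.$$
Its spectrum lies in $[-1,1]$, $|\chi_0|\le1$, and $\chi_0\ge1/2$ on $[-1,1]$. Each factor with $j\le\sqrt{|x|/2e}$ has modulus at most $1/e$, so $|\chi_0(x)|\le\exp(1-\sqrt{|x|/2e})$.

Put $\chi(t)=\chi_0((t-h)/S)$ and $u=f\chi$. Then $\|\chi\|_1=CS$. Since $W/S\ge25(1+L)^2$ by (2), we have
$$\int_{-\infty}^0|u|\le e^{-L}+S\int_{W/S}^\infty|\chi_0|\le CSe^{-L}. \tag{5}$$

*Step 2: decay of the spectrum.* Let $r=\omega-1/S>0$. The Schwartz function $v(t)=\chi(t)e^{-i\omega t}$ has spectrum in $(-\infty,-r]$. On this half-line, $1/(i\xi)=i/(r+|\xi+r|)$.

The function $1/(r+|\xi|)$ is even, and it is convex and decreases to zero on $[0,\infty)$. By Pólya's criterion it is the Fourier transform of a positive measure of mass $1/r$. Hence $v$ has a Schwartz antiderivative with the same spectrum and with $L^1$ norm at most $\|v\|_1/r$.

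Iterating this and integrating by parts $k$ times, we get $|\hat u(\omega)|\le M_kr^{-k}\|\chi\|_1$. Optimizing over $k\ge0$, and using that $u$ is real, gives
$$|\hat u(\omega)|\le CS\exp\big(-Q((|\omega|-1/S)_+)\big)\quad\text{for all }\omega. \tag{6}$$

*Step 3: the maximum principle.* Let $U(s)=\int_0^\infty u(t)e^{-st}dt$, and let $\nu$ be $\mu$ translated to the right by $1/S$. By (5), (6) and Lemma S1(a), $|U(i\omega)|\le CS|G_\nu(i\omega)|$ almost everywhere. The function $U/G_\nu$ is bounded and analytic, so the same inequality holds throughout the right half-plane.

By (4), $H_\nu\ge H-S^{-1}\int r^{-2}d\mu\ge H-1$. Lemma S1(c) now gives
$$|U(y+i\omega)|\le CS\exp\big(-(H-1)y+Sy^3\big)\quad(y>0).$$

*Step 4: return to the time domain.* Let $\psi$ be the symmetric triangle of height one supported on $[h,h+\eta]$, so that $\|\hat\psi\|_1=2\pi$. On this interval $f(t)\ge\eta-(t-h)$ and $\chi\ge1/2$. Parseval's identity gives
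$$\frac{\eta^2}8e^{-y(h+1)}\le\int u(t)e^{-yt}\psi(t)\,dt\le\sup_\omega|U(y+i\omega)|.$$
Therefore $h\ge H-2-Sy^2-y^{-1}\log(CS/\eta^2)$. Taking $y=(\log(eS)/S)^{1/3}$ gives $h>H-C_\eta\Delta$ for a suitable $C_\eta$. ∎

The next lemma shows that this bound is attained. Let $\psi_0(x)=(1-|x|)_+$.

**Lemma S3.** *For $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $m$ and $L>0$ and with $w=C_\varepsilon S^{1/3}$, some smooth real function $f$ satisfies:*

*(a) $|f(t)-\psi_0((t-H-w)/w)|\le\varepsilon$ for all $t$;*

*(b) $\|f^{(k)}\|_\infty\le\varepsilon M_k$ for all $k\ge1$;*

*(c) $\sum_{t_i\le0}f(t_i)^2\le\varepsilon Ne^{-2L}$ for every grid $(t_i)$ of spacing $1/N\le1$.*

*Proof.* Let $K_w$ be the Fejér probability density, so that $\psi_0(t/w)=\int K_w(\omega)e^{i\omega t}d\omega$ and $K_w(\omega)=wK_1(w\omega)$. Put
$$g(t)=\int K_w(\omega)G_\mu(i\omega)e^{i\omega(t-w)}d\omega .$$
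Write $g=f+z$, where $f$ is the integral over $|\omega|<R$. Both $f$ and $z$ are real.

The function $\psi_0((t-w)/w)$ vanishes for $t\le0$, so its Laplace transform lies in the Hardy space $H^2$ of the right half-plane. So does its product with the bounded function $G_\mu$. By the Paley–Wiener theorem and continuity, $g(t)=0$ for $t\le0$.

(a) Since $R\ge1$, Lemma S1(b) bounds the difference in (a) by
$$\int K_w(\omega)\min\{2,16S|\omega|^3\}\,d\omega=\int K_1(x)\min\{2,16|x|^3/C_\varepsilon^3\}\,dx .$$
This is at most $\varepsilon$ for large $C_\varepsilon$, by dominated convergence.

(b) For $|\omega|<R$ and $k\ge1$,
$$|\omega|^k|G_\mu(i\omega)|=|\omega|^ke^{-Q(|\omega|)}\le M_k\min\{1,|\omega|\}.$$
Also $\int K_w\min\{1,|\omega|\}\,d\omega\to0$ as $w\to\infty$. This gives (b).

(c) For $|\omega|>R$ we have $|G_\mu(i\omega)|=e^{-L}$. Plancherel's theorem gives $\|z\|_2^2\le\|z'\|_2^2\le2e^{-2L}/w$. Since $f=-z$ on $t\le0$,
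$$\sum_{t_i\le0}f(t_i)^2\le N\int z^2+\int|(z^2)'|\le\frac{6Ne^{-2L}}w .$$
This is at most $\varepsilon Ne^{-2L}$ for large $C_\varepsilon$. ∎

## S3 Proof of Theorem 2.1

We may take $t=0$, allowing the sampling grid to be translated.

### S3.1 Part (i)

*Step 1: size of the codebooks.* Fix one class. We first find an integer $1\le k\le L+1$ with
$$m_k\le R,\qquad M_k(eR)^{-k}\le e^{-L}.$$
If $m_{\lceil L\rceil}\le R$, take $k=\lceil L\rceil$. Otherwise let $k$ be the number of terms of $m$ not exceeding $R$. In that case $Q$ is finite and continuous near $R$, so $Q(R)=L$, which says $M_kR^{-k}=e^{-L}$.

Cut $[-W,0]$ into intervals of length at most $1/(4eR)$. On each interval, $f\in\mathcal F(m)$ is within $e^{-L}/4$ of its Taylor polynomial of degree $k-1$. The normalized coefficients $f^{(l)}R^{-l}$, $l<k$, lie in $[-1,1]$. Round them to multiples of $e^{-L}/(4k)$.

Two functions with the same rounded coefficients are within $e^{-L}$ of each other. Hence, for every index $i$,
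$$\log|\mathcal C_i|\le CR_iW(1+L)^2\le CR_iB .$$
In particular, $\ell$ satisfies Kraft's inequality for large $A$.

*Step 2: the fit on the window.* Let $\theta\in\mathcal F(m^{(j)})$, and choose $c^*\in\mathcal C_j$ within $e^{-L}$ of $\theta$ on $[-W,0]$. Let $\|\cdot\|^2$ denote the sum of squares over the sampling times in the window. Call a codeword $c\in\mathcal C_i$ *bad* if $i>j$, or if $i\le j$ and $c_1\|c-c^*\|^2>\ell(c^*)$.

Markov's inequality for the square root of the likelihood ratio, together with (1), gives
$$P_{c^*}\big(\mathrm{CL}(c)\le\mathrm{CL}(c^*)\big)\le\exp\Big(-c_1\|c-c^*\|^2-\frac{\ell(c)-\ell(c^*)}2\Big).$$
For bad $c\in\mathcal C_i$, the right side is at most $e^{-AB(i-j)R_i/2}$ if $i>j$, and at most $e^{-ABiR_i/2}$ if $i\le j$.

Let $E$ be the event that some bad codeword minimizes $\mathrm{CL}$. Summing and using Step 1, we get $P_{c^*}(E)\le e^{-AB/4}$ for large $A$.

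On the window, $D_\kappa(P_\theta\|P_{c^*})\le c_2(NW+1)e^{-2L}\le50c_2B$. Hölder's inequality therefore gives, for large $A$,
$$P_\theta(E)\le\exp\big\{(1-1/\kappa)(50c_2B-AB/4)\big\}\le\delta .$$

*Step 3: extrapolation.* Outside $E$, let $\hat c$ be any minimizer and put $f=(\hat c-\theta)/2\in\mathcal F(m^{(j)})$. From here on, $R,S,H,Q$ refer to $m^{(j)}$.

All paths are $1$-Lipschitz and $1/N\le e^{-2L}$. Comparing the integral with its Riemann sum and applying the Cauchy–Schwarz inequality gives
$$\int_{-W}^0|f|\le C\sqrt{W\ell(c^*)/N}+CWe^{-L}\le C\sqrt{jR}\,(1+L)^4e^{-L}.$$
Write the last bound as $e^{-(L-D)}$. By (4), we may take $0<D\le C\log(eSjR)$.

Put $H(x)=0$ for $x\le0$. We claim that
$$H(L)-H(L-D)\le C\log(eSj). \tag{7}$$
The function $Q$ is convex in $\log r$, with $Q(1)=0$ and $Q(R)\le L$. So if $R>1$, then $\min\{Q(r),L\}\le L\log r/\log R$ for $r\ge1$.

- If $D\le L/2$, the two integrands in (7) agree for $r<\sqrt R$. The difference is then at most $D/\sqrt R$.
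- If $D>L/2$, then $H(L)\le L\min\{1,1/\log R\}\le2D\min\{1,1/\log R\}$.

Both bounds imply (7).

Note that $\log(eS)\le\Delta$. If $L-D\le0$, then (7) makes the range of $h$ in (i) empty for large $C$. Otherwise apply Lemma S2 at level $L-D$ with $\eta=(b-a)/5$. By (7) it gives $|\hat c(h)-\theta(h)|<(b-a)/2$ throughout the range in (i).

Thus every minimizer lies on the correct side of $(a+b)/2$, and the sign of $\Psi_0^{[h]}$ is correct. ∎

### S3.2 Part (ii)

Take $f$ and $w$ from Lemma S3. For large $C$ we have $h\ge H+w$. Put $b'=(1+b)/2$ and
$$\theta(s)=a+(b'-a)f(s-h+H+w).$$
If $\varepsilon$ is small in terms of $a$ and $b$, parts (a) and (b) of the lemma give $\theta\in\mathcal F(m)$ and $\theta(h)\ge b$.

The Kullback–Leibler divergence is at most $D_\kappa$. By (1) and part (c) of the lemma, the laws of the entire past satisfy
$$D(P_\theta\|P_a)\le4c_2\varepsilon Ne^{-2L}=4c_2\varepsilon\log(1/\delta).$$
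If $P_a(\text{alarm})\le\delta$, the data processing inequality gives
$$P_\theta(\text{alarm})\log(1/\delta)-\log2\le D(P_\theta\|P_a).$$
Since $\delta\le1/8$, it follows that $P_\theta(\text{alarm})\le1/3+4c_2\varepsilon\le1/2$ for small $\varepsilon$. ∎

## S4 Proof of Theorem 2.2

Take $t=0$.

*Existence.* Let $\theta_1,\theta_2\in\mathcal F(m)$ have the same derivatives of orders below $n$ at $0$. Then $f=\frac12(\theta_1-\theta_2)\mathbf 1_{(0,\infty)}$ belongs to the class of the sequence $(m_1,\dots,m_n,\infty,\infty,\dots)$.

Apply Lemma S2 to this class and let $L\to\infty$. By (2), $|\theta_1(h)-\theta_2(h)|<b-a$ for $0\le h\le\frac2\pi\Sigma_n-C\Delta_n$. So the following rule makes no error: raise an alarm if some path in $\mathcal F(m)$ with the given derivatives has $\theta(h)\ge b$.

*Nonexistence.* Put $\Omega=m_n$. Let $\nu$ be the image of the measure $\sum_{k\le n}\mathbf 1_{(m_k,\Omega)}(r)\,dr/r$ under the map $r\mapsto r/\sqrt{1-r^2/\Omega^2}$. This map increases $r$, so
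$$H_\nu\le\frac2\pi\Big(\Sigma_n-\frac n\Omega\Big),\qquad1+\int r^{-2}d\nu\le S_n .$$
By the hypothesis on $h$, we have $w:=h-H_\nu-n/\Omega\ge CS_n^{1/3}$.

Let $p=\lceil\Omega w\rceil$, and let
$$k_p(\varphi)=\frac1{2\pi p}\Big(\frac{\sin(p\varphi/2)}{\sin(\varphi/2)}\Big)^2$$
be the Fejér probability density on $[-\pi,\pi]$. Define the real function
$$f(\tau)=\int_{-\pi}^\pi k_p(\varphi)\,G_\nu(i\Omega\tan\varphi)\,e^{-i(n+p)\varphi}\,e^{i\Omega\tau\sin\varphi}\,d\varphi .$$
We check three properties.

First, Lemma S1(a) gives $|G_\nu(i\Omega\tan\varphi)|=e^{-Q(\Omega|\sin\varphi|)}$ almost everywhere. Hence $|f^{(k)}|\le M_k$ for all $k\ge0$, and $\pm f\in\mathcal F(m)$.

Second, $G_\nu(i\Omega\tan\varphi)$ is the boundary value at $z=e^{-i\varphi}$ of $G_\nu(\Omega(1-z^2)/(1+z^2))$, which is bounded and analytic in the unit disc. The frequencies of $k_p$ lie in $(-p,p)$. So the product of the first three factors of the integrand has only frequencies below $-n$. Its integral against $\sin^l\varphi$ vanishes for $l<n$, which means $f^{(l)}(0)=0$ for $l<n$.

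Third, we estimate $f(h)$. Fix a large number $x_0$. The mass of $k_p$ outside $|\varphi|\le x_0/p$ is $O(1/x_0)$. Inside this interval $|\Omega\varphi|\le x_0/w\le1/4$ once $C$ is large. By Lemma S1(b), the factor multiplying $k_p$ at $\tau=h$ equals $e^{i\vartheta}+O(S_nx_0^3/w^3)$, where
$$\vartheta=\Omega h\sin\varphi-(n+p)\varphi-H_\nu\Omega\tan\varphi=(\Omega w-p)\varphi+O(\Omega h|\varphi|^3).$$
Now $h/\Omega^2\le w+\Sigma_n/\Omega^2\le w+S_n$. Therefore $\vartheta=O\big(x_0/w+(w+S_n)x_0^3/w^3\big)$.

Choosing first $x_0$ and then $C$ large makes $f(h)$ as close to $1$ as we wish. Then $f(h)\ge b$ and $-f(h)\le a$. The paths $f$ and $-f$ give the same input to every $n$-term rule, so every such rule errs on one of them. ∎

## S5 Proof of Theorem 4.1

We rescale time so that $\lambda=1$.

### S5.1 The mean curve and its fluctuations

**Lemma S4.** *For every $1$-system and every initial configuration $\xi$, there is a sequence $\gamma$ in $[0,1]$ such that $E_\xi X(s)=f_\gamma(s)$ for all $s\ge0$.*

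*Proof.* Let $T_e$ be the Markov operator of the event $e$, and let $\mathcal A=\sum_e\lambda_e(T_e-I)$ be the generator. Let $\mathcal K_n$ be the convex hull of the $[0,1]$-valued functions of the configuration that depend on at most $n$ individuals.

Suppose that such a function $g$ depends only on a set $V$ with $|V|\le n$. The events that meet $V$ have total rate at most $n$, and
$$\Big(I+\frac{\mathcal A}n\Big)g=\Big(1-\sum_{e\cap V\ne\emptyset}\frac{\lambda_e}n\Big)g+\sum_{e\cap V\ne\emptyset}\frac{\lambda_e}nT_eg .$$
Each $T_eg$ in this sum depends on at most $n+1$ individuals. Thus $I+\mathcal A/n$ maps $\mathcal K_n$ into $\mathcal K_{n+1}$.

Since $X\in\mathcal K_1$, each function $g_n=\prod_{k=1}^n(I+\mathcal A/k)X$ takes values in $[0,1]$. The binomial series, applied to the finite matrix $\mathcal A$, gives
$$\sum_{n\ge0}x^n\prod_{k=1}^n\Big(I+\frac{\mathcal A}k\Big)=(1-x)^{-\mathcal A-I}\qquad(|x|<1).$$
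Taking $x=1-e^{-s}$, we obtain $e^{s\mathcal A}X=e^{-s}\sum_n(1-e^{-s})^ng_n$. So $\gamma_n=g_n(\xi)$ works. ∎

**Lemma S5.** *For every $1$-system and every $\xi$,*
$$\operatorname{Var}_\xi X(s)\le4se^{2s}/N. \tag{8}$$
*If $N$ is large and $s\le1+\log\log N$, then*
$$P_\xi\big(|X(s)-E_\xi X(s)|>N^{-1/4}\big)\le2\exp(-N^{5/12}/2).$$

*Proof.* Couple two copies of the system by using the same event times, and the same update whenever the states involved agree. The set of individuals on which the copies disagree gains at most one member at each event that meets it. Such events occur at a rate no larger than the size of the set. Its expected size therefore grows by a factor of at most $e^s$ in time $s$.

Consequently the martingale $Z_r=E[X(s)\mid\text{configuration at time }r]$, $0\le r\le s$, has jumps of size at most $\zeta=2e^s/N$. They occur at total rate at most $N$. This gives (8).

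For $|q|\zeta\le1$, the exponential martingale and the inequality $e^x-1-x\le x^2$ on $[-1,1]$ give
$$Ee^{q(Z_s-Z_0)}\le\exp(Nsq^2\zeta^2).$$
Take $q=\pm N^{2/3}$. Then $Nsq^2\zeta^2=N^{1/3+o(1)}$ and $|q|N^{-1/4}=N^{5/12}$. Markov's inequality completes the proof. ∎

### S5.2 Part (a)

Condition on the configuration at time $t-1$, and take that time as the origin. Let $f_\gamma$ be the mean curve from Lemma S4. By Lemma S5, with probability at least $1-\exp(-N^{1/3})$ we have $|X-f_\gamma|\le N^{-1/4}$ at every grid point and at $s=1+h$. We work on this event.

*Step 1: the fit on the window.* Truncating $\gamma$ after the index $\lceil\log N\rceil$ changes $f_\gamma$ on $[0,1]$ by at most $(1-1/e)^{\log N}\le N^{-1/4}$. So the optimal value of the linear program is at most $3N^{-\rho}$. Hence $|f_{\hat\gamma}-f_\gamma|\le5N^{-\rho}$ on the grid.

Differentiating (3) gives
$$f_\gamma'(s)=\sum_n(n+1)e^{-s}(1-e^{-s})^n(\gamma_{n+1}-\gamma_n),$$
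so $|f_\gamma'(s)|\le e^s$. The same holds for $\hat\gamma$. Therefore
$$|f_{\hat\gamma}-f_\gamma|\le CN^{-\rho}\quad\text{on }[0,1]. \tag{9}$$

*Step 2: a change of time.* Put $g(u)=(f_{\hat\gamma}-f_\gamma)(\log(1+e^u))$. With $v=e^u$ and $x=v/(1+v)$,
$$g(u)=(1-x)\sum_n(\hat\gamma_n-\gamma_n)x^n .$$
If $|\operatorname{Im}u|<\pi/2$, then $\operatorname{Re}v>0$ and $|x|<1$. So $g$ is analytic in this strip, and
$$|g(u)|\le\frac{|1-x|}{1-|x|}=\frac{|1+v|+|v|}{1+2\operatorname{Re}v}\le\frac1{\cos(\operatorname{Im}u)} .$$
Apply Cauchy's estimate on discs of radius $\frac\pi2\cdot\frac k{k+1}$ centered on the real axis. On these discs $\cos(\operatorname{Im}u)\ge1/(k+1)$. This gives $|g^{(k)}|\le e\,(k+1)!\,(2/\pi)^k$ on $\mathbb R$.

It follows that $\tilde g(\tau)=e^{-1}g(\pi\tau/4)$ belongs to $\mathcal F(m)$ with $m_k=(k+1)/2$. For this sequence, $Q(r)=2r+O(\log(er))$ for $r\ge1$. Hence
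$$H(L)=\frac4\pi\log L+O(1),\qquad\Delta(L)=O(1).$$

*Step 3: extrapolation.* The half-line $u\le0$ corresponds to $0<s\le\log2$. Take $L=\frac\rho2\log N$. By (9), $\int_{-W}^0|\tilde g|\le CWN^{-\rho}\le e^{-L}$ for large $N$.

Lemma S2 now gives $|g(u)|\le\eta/2$ for $0\le u\le\log\log N-C'$, where $C'$ depends only on $\eta$ and $\rho$. The time $s=1+h$ corresponds to $u=\log(e^{1+h}-1)\in[0,1+h]$. So for $C=C'+1$,
$$|\hat X-X(1+h)|\le\eta/2+N^{-1/4}\le\eta .\qquad∎$$

### S5.3 Part (b)

Let every pair of individuals meet at rate $1/(N-1)$. The state of an individual is a subset of $\{1,\dots,N\}$, thought of as the set of strains that it carries. At a meeting, both individuals take the union of their sets. An individual counts as a case when it carries at least $k_0=\lceil5\log N\rceil$ strains.

Under the first initial law all sets are empty, so $X\equiv0$. Under the second, individual $i$ starts with $\{i\}$ with probability $q=e^{-t}$ and with the empty set otherwise, independently over $i$.

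Fix an individual. Let $Z_s$ be the number of individuals, itself included, from which a time-ordered chain of meetings in $[0,s]$ leads to it. Given the meetings, its number of strains $V_s$ is binomial with parameters $Z_s$ and $q$.

By time reversal, $Z_s$ has the law at time $s$ of a pure birth process that starts from $1$ and has rates
$$r_n=\frac{n(N-n)}{N-1}\le n .$$

*No case occurs by time $t$.* By comparison with the Yule process, $Z_t$ is stochastically dominated by a geometric variable on $\{1,2,\dots\}$ with parameter $q$. Hence
$$E(3/2)^{V_t}=E(1+q/2)^{Z_t}\le\frac{q(1+q/2)}{1-(1-q)(1+q/2)}\le2 .$$
The probability that any individual is a case at time $t$ is at most $2N(2/3)^{k_0}\le2/N$. The sets only grow, so outside this event $X=0$ on $[0,t]$.

*Most individuals are cases at time $t+h$.* Let $n_0=\lceil2k_0e^t\rceil$, which is at most $N/2$ for large $N$. Let $T$ be the time at which the birth process reaches $n_0$.

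For $n<n_0$ we have $1/r_n\le1/n+1/(N-n)\le2/n$. Therefore
$$ET\le\log n_0+2\le t+\log\log N+5,\qquad\operatorname{Var}T\le7 .$$
Chebyshev's inequality gives $P(Z_{t+h}<n_0)\le7/(C-5)^2$. Given $Z_{t+h}\ge n_0$, the binomial variable $V_{t+h}$ has mean at least $2k_0$. It is then below $k_0$ with probability at most $2/k_0$.

So $E[1-X(t+h)]\le\eta^2/2$ for large $C$ and $N$. By Markov's inequality, $X(t+h)\ge1-\eta$ with probability at least $1-\eta/2$. Combining the two estimates proves (b). ∎

### S5.4 Part (c)

Put $\sigma(x)=x/(1+x)$, $d=\lceil\log N\rceil$ and $v=e^h/2=e^C(\log N)^2/2$.

*Step 1: two measures with equal moments.* We claim that for large $C$ no polynomial $P$ of degree at most $d$ is within $1/2-\eta/4$ of $z\mapsto\sigma(vz)$ on $[0,1]$.

Such a polynomial would satisfy $|P|\le3/2$, and hence $|P'|\le3d^2$ on $[0,1]$ by the Markov brothers' inequality. At $z_1=8/(\eta v)$ we have $\sigma(vz_1)\ge1-\eta/8$. This would give
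$$\frac{3\eta}8\le P(z_1)-P(0)\le\frac{24d^2}{\eta v},$$
which is false for large $C$.

By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates these polynomials and gives $\sigma(vz)$ an integral of at least $1/2-\eta/4$. Doubling its positive and negative parts yields probability measures $\nu_\pm$ on $[0,1]$. They have equal moments up to order $d$, and
$$\int\sigma(vz)\,d(\nu_+-\nu_-)\ge1-\eta/2 .$$

*Step 2: two deterministic curves.* The function $x_z(s)=\sigma(ze^{s-t}/2)$ solves the logistic equation $x'=x(1-x)$. Put $F_\pm(s)=\int x_z(s)\,d\nu_\pm(z)$.

For $s\le t$, expanding $\sigma$ in its power series gives
$$|F_+(s)-F_-(s)|\le\sum_{l>d}2^{-l}\le N^{-1/2}.$$
By Step 1, $F_+(t+h)\ge1-\eta/2$ and $F_-(t+h)\le\eta/2$.

*Step 3: realization by an epidemic.* Let $n=\lfloor\sqrt N\rfloor$. Form $n$ disjoint cliques of size $n$, and leave the other $O(\sqrt N)$ individuals isolated and susceptible. Within a clique each pair meets at rate $1/(n-1)$, and an infected individual infects a susceptible partner.

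In the $k$th clique, initially infect $\lfloor nx_{z_k}(0)\rfloor$ individuals, where $z_k$ is the $k/n$ quantile of $\nu_+$ for the first configuration and of $\nu_-$ for the second. The infected fraction $Z$ of this clique satisfies
$$dZ=\frac n{n-1}Z(1-Z)\,ds+d\mathcal M,$$
where $\mathcal M$ is a martingale with $E\mathcal M_s^2\le s/n$. Doob's and Gronwall's inequalities give, for $s=t+h=o(\log N)$,
$$E\sup_{r\le s}|Z(r)-x_{z_k}(r)|\le e^s\Big(\frac{1+s}n+2\sqrt{\frac sn}\Big)=N^{-1/4+o(1)} .$$

Since $x_z(r)$ is monotone in $z$, the average of $x_{z_k}(r)$ over $k$ is within $1/n$ of $F_\pm(r)$. Averaging over the cliques, we get $E\sup_{r\le t+h}|X(r)-F_\pm(r)|\le N^{-1/4+o(1)}$.

As $\rho<1/4$, this supremum is at most $N^{-\rho}/2$ with probability tending to one. The assertion follows with $Y=F_+$. ∎
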